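# Linear Shrinkage of a Signal and Its Derivative: Biorthogonal Multiwavelets of Large Multiplicity Outperform All Orthonormal Ones

Claude

*Autonomous unpublished manuscript*

***Abstract*—A periodic signal from a Sobolev ball is observed in Gaussian white noise. The signal, or its derivative, is estimated by multiplying the empirical multiwavelet coefficients by arbitrary nonrandom weights. We ask how close the best basis of multiplicity $r$ comes to Pinsker's minimax bound. For bases with condition number at most $\kappa$, where $\kappa$ lies in a bounded range, the smallest asymptotic relative excess risk is of exact order $1/(r+(\kappa-1)^2r^2)$. Thus, the best orthonormal multiwavelets lose order $1/r$, whereas any fixed tolerance of nonorthogonality reduces the loss to order $1/r^2$. One compactly supported biorthogonal basis attains the latter order for both the signal and its derivative. For the signal, no choice of condition number improves on it.**

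***Index Terms*—Aliasing, biorthogonal multiwavelets, minimax estimation, Pinsker's constant.**

## I. Introduction

Linear shrinkage of Fourier coefficients is asymptotically the best way to denoise a signal from a Sobolev ball. This is Pinsker's theorem [16], and it identifies the constant in the minimax risk as well as the rate. Efromovich, Lakey, Pereyra, and Tymes [9] carried the data-driven version of this method [10] over to multiwavelets. With their biorthogonal cristina family, one basis serves for both a signal and its derivative, and the risk is optimal up to a constant factor.

A biorthogonal transform correlates the errors, so it is natural to regard nonorthogonality as a price paid for other good properties. This suggests a question. How close to Pinsker's constant can shrinkage come in a basis with $r$ generators, and how much of the loss is due to nonorthogonality?

It turns out that well-chosen nonorthogonality removes most of the loss when $r$ is large. Table I gives the answer in terms of $\kappa$, the permitted ratio of the Riesz bounds.

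TABLE I
ORDER OF THE SMALLEST RELATIVE EXCESS OVER PINSKER'S BOUND FOR NONRANDOM WEIGHTS

| Bases of multiplicity $r$ | Excess |
|---|---|
| orthonormal, or $\kappa-1\le r^{-1/2}$ | $r^{-1}$ |
| $r^{-1/2}\le\kappa-1\le1$ | $(\kappa-1)^{-2}r^{-2}$ |
| unrestricted $\kappa$ (signal denoising) | $r^{-2}$ |

Let us explain the mechanism. An ideal orthonormal multiwavelet cuts every octave into $r$ bands, and one weight per band replaces Pinsker's filter by a staircase. The least favorable signal sits at the edge of a step, where the error is of order $1/r$. Now give each wavelet a weak echo in a second band. The echo can be shaped so that, whatever the two weights are, the response on the two bands is the straight line through them. The price is aliasing. However, the aliasing term is skew-symmetric after a rescaling, and so it affects the risk only to second order.

Exact asymptotic minimaxity of wavelet estimators is known for classes defined through the wavelet coefficients themselves; see [4] and [7]. For the classical Sobolev ball, these results give optimality up to norm-equivalence constants. For rate-optimal recovery of derivatives, see [3]. The closest work on choosing the basis concerns filter banks for a stationary random signal. Principal component banks are optimal among orthonormal banks for denoising by subband multipliers [1], and biorthogonal transforms can help in coding [14] and with colored noise [15]. Here the noise is white and the criterion is minimax. We know of no earlier result that separates biorthogonal from orthonormal multiwavelets in this setting.

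Our results concern nonrandom weights, which may depend on the Sobolev ball, the loss, and the noise level. They do not cover thresholding or data-driven weights. Constants and support lengths are not optimized, so no comparison is claimed for a particular small $r$.

Section II states the results and proves the lower bound. Section III constructs the multiwavelets that attain it.

## II. Multiwavelet Shrinkage and Pinsker's Bound

We observe $Y=f+n^{-1/2}\epsilon$, where $f$ is real and 1-periodic and $\epsilon$ is standard Gaussian white noise on $[0,1]$. Put $e_l(t)=e^{2\pi ilt}$, and define $De_l=d_le_l$ with $d_l=\max(1,2\pi|l|)$. Fix $0\le\nu<\alpha$ and set

$$\beta=\alpha-\nu,\qquad \gamma=(\alpha+\nu)/2 .$$

The signal satisfies $\|D^\alpha f\|^2\le Q$, and the loss is $\|D^\nu(\hat f-f)\|^2$. For $\nu=0$, this is the integrated squared error. For $\nu=1$, it is the integrated squared error of the derivative plus the squared error of the mean, which is immaterial.

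For operators, $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$ denote the operator, Hilbert–Schmidt, and trace norms. The maximal risk of a linear estimator $WY$ is

$$R_n(W)=Q\|D^\nu(I-W)D^{-\alpha}\|^2+n^{-1}\|D^\nu W\|_2^2. \tag{1}$$

By Pinsker's theorem [8], [16], the minimax risk over all estimators is asymptotically equal to

$$R_n^*=\inf_{\Omega>0}\Big\{Q\Omega^{-2\beta}+n^{-1}\Omega^{2\nu}\sum_l\varphi(d_l/\Omega)\Big\},\qquad \varphi(x)=x^{2\nu}(1-x^\beta)_+^2. \tag{2}$$

The sum is $J\Omega(1+o(1))$ with $J=\pi^{-1}\int_0^1\varphi$, so $R_n^*\asymp n^{-2\beta/(2\alpha+1)}$. The ratio $R_n(W)/R_n^*$ depends on $Q$ and $n$ only through $Qn$. We therefore take $Q=1$.

A *channel* of level $j$ is the set of the $2^j$ translates of one periodic function by multiples of $2^{-j}$. An *$r$-basis* is a real Riesz basis $\Psi=\{\psi_k\}$ of $L^2[0,1]$ made of finitely many coarse functions and $r$ channels at each level $j\ge j_0$, such that the dual functions $\tilde\psi_k$ of every channel again form a channel. Periodized biorthogonal multiwavelet bases of multiplicity $r$ are $r$-bases. The *condition number* is that of the Gram matrix, that is, the ratio of the Riesz bounds.

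The estimators under study are

$$WY=\sum_k w_k\langle Y,\tilde\psi_k\rangle\psi_k ,$$

where $(w_k)$ is any real, nonrandom, square-summable sequence. The weights may vary within a channel. Let $\underline{\mathrm{ex}}_\nu(\Psi)$ and $\overline{\mathrm{ex}}_\nu(\Psi)$ be the lower and upper limits, as $n\to\infty$, of

$$\inf_w R_n(W)/R_n^*-1 .$$

For $\kappa\ge1$, write $\delta=\min(1,\kappa-1)$.

*Theorem 1:* Let $1\le\kappa\le K$. Every $r$-basis with condition number at most $\kappa$ satisfies

$$\underline{\mathrm{ex}}_\nu(\Psi)\ge\frac{c}{r+\delta^2r^2},$$

where $c>0$ depends only on $\alpha$, $\nu$, and $K$. If $\nu=0$, then $c$ can be chosen independently of $K$.

*Theorem 2:* For every $r\ge1$ and $\kappa\ge1$, there is a biorthogonal multiwavelet of multiplicity $r$ whose periodized basis has condition number at most $\kappa$ and satisfies

$$\overline{\mathrm{ex}}_\nu(\Psi)\le\frac{C(\alpha,\nu)}{r+\delta^2r^2}. \tag{3}$$

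The primal and dual functions are compactly supported and have any prescribed finite smoothness. For any given $\bar\alpha$, there is also a single such multiwavelet that satisfies (3), with $\delta^3$ in place of $\delta^2$, for all $0\le\nu<\alpha\le\bar\alpha$.

Together, the theorems answer the question for one basis that serves both purposes.

*Corollary:* Let $\alpha>1$. The infimum of $\max_{\nu=0,1}\overline{\mathrm{ex}}_\nu(\Psi)$ is of exact order $1/r$ over orthonormal $r$-bases, and of exact order $1/r^2$ over all $r$-bases. The order $1/r^2$ is attained under any fixed bound $\kappa>1$ on the condition number.

*Proof of Theorem 1:* Constants in $\lesssim$ depend only on $\alpha,\nu,K$. How large $n$ must be may depend on the basis, but not on the weights. Rescale the basis so that its synthesis operator, also denoted by $\Psi$, satisfies $I\le\Psi^*\Psi\le\kappa I$. Then $\tilde\Psi=(\Psi^*)^{-1}$ satisfies $\|\tilde\Psi\|\le1$ and $\|\Psi-\tilde\Psi\|\le\kappa-1\lesssim\delta$.

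*Step 1: An identity for the excess.* We may assume that $R_n(W)\le2R_n^*$. Put $B=I-W$ and $b_k=1-w_k$, and define $\Omega$ by $\|D^\nu BD^{-\alpha}\|=\Omega^{-\beta}$. By (1), $\Omega\gtrsim n^{1/(2\alpha+1)}$. Let

$$X=D/\Omega,\qquad A=\min(X^\beta,I),$$

with eigenvalues $x_l$ and $a_l$. Thus, $I-A$ is Pinsker's filter with cutoff $\Omega$. Define

$$\mathcal E=\|X^\nu(I-B)\|_2^2-\|X^\nu(I-A)\|_2^2,$$

$$F=X^\nu(A-B),\qquad E=I-X^\nu BX^{-\alpha},\qquad H=E+E^* .$$

Since $\|I-E\|=1$, we have $E^*E\le H$ and $EE^*\le H$. If $x_l<1$, then $\langle(A-B)e_l,e_l\rangle=a_l\langle Ee_l,e_l\rangle$. Expanding the square gives

$$\mathcal E=\|F\|_2^2+\sum_{x_l<1}x_l^{\alpha+\nu}(1-a_l)\langle He_l,e_l\rangle , \tag{4}$$

where all terms are nonnegative. By (1) and (2), $R_n(W)\ge R_n^*+n^{-1}\Omega^{2\nu}\mathcal E$, and hence

$$R_n(W)/R_n^*-1\gtrsim\mathcal E/\Omega . \tag{5}$$

We may therefore assume that $\mathcal E\le\Omega$.

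Let $P_-$, $P$, and $P_+$ be the spectral projections of $A$ for $[0,0.2)$, $[0.2,0.8]$, and $(0.8,1]$. On the range of $P$, every fixed power of $X$ is bounded. From (4),

$$\|F\|_2^2+\|PHP\|_1+\|EP\|_2^2+\|E^*P\|_2^2\lesssim\mathcal E. \tag{6}$$

The definitions also give

$$PFP=PEPX^\alpha,\qquad \langle F\psi_k,e_l\rangle=x_l^\nu(a_l-b_k)\langle\psi_k,e_l\rangle. \tag{7}$$

*Step 2: Frequency localization.* Let $\mathcal K=\{k:0.4\le b_k\le0.6\}$. Let $U$ and $\tilde U$ be the restrictions of $\Psi$ and $\tilde\Psi$ to $\ell^2(\mathcal K)$, and let $\Lambda=\mathrm{diag}(b_k)_{k\in\mathcal K}$. An entrywise comparison using (6) and (7) shows that, for each fixed real $s$,

$$\|P_+U\|_2+\|P(A^sU-U\Lambda^s)\|_2\lesssim\sqrt{\mathcal E}. \tag{8}$$

The rank of $I-P_+$ is $O(\Omega)$, so $|\mathcal K|\le\|U\|_2^2\lesssim\Omega$. With

$$\sigma=\delta\sqrt\Omega+\sqrt{\mathcal E},$$

we obtain $\|U-\tilde U\|_2\lesssim\sigma$ and $\|P_+\tilde U\|_2\lesssim\sigma$.

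Put $V=X^{-\nu}\tilde U$. Since $B^*\tilde U=\tilde U\Lambda$,

$$(I-E^*)V=X^{-\beta}V\Lambda. \tag{9}$$

Apply $P_-$. On the right, each entry of $P_-V$ is multiplied by $b_k/a_l\ge2$. On the left, split $V$ by the three projections and use $\|I-E^*\|=1$. This yields

$$2\|P_-V\|_2\le\|P_-V\|_2+\|E^*P\|_2\|PV\|+\|P_+V\|_2 .$$

Hence $\|P_-\tilde U\|_2\le\|P_-V\|_2\lesssim\sigma$, and therefore

$$\|(I-P)V\|_2+\|(I-P)U\|_2\lesssim\sigma. \tag{10}$$

*Step 3: Cancellation between the primal and dual bases.* Put $p=\gamma/\beta$ and

$$Z=P\big(X^\gamma U\Lambda^{-p}+X^{-\gamma}\tilde U\Lambda^p\big).$$

Then $\|Z\|\lesssim1$, and (7) and (9) give

$$X^{-\beta/2}(AZ-Z\Lambda)=PFU\Lambda^{-p}+PE^*V\Lambda^p .$$

Write $U_1=PX^\alpha U\Lambda^{-p}$ and $U_2=PV\Lambda^p$. The right side equals

$$PHPU_1+PE^*P(U_2-U_1)+PF(I-P)U\Lambda^{-p}+PE^*(I-P)V\Lambda^p .$$

Note that $\alpha/\beta-p=p-\nu/\beta=1/2$. By (8) and the bound on $U-\tilde U$, both $U_1$ and $U_2$ are within $O(\sigma)$ of $PU\Lambda^{1/2}$ in Hilbert–Schmidt norm. The trace norm of a product is at most the product of the Hilbert–Schmidt norms, so (6) and (10) imply

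$$\|AZ-Z\Lambda\|_1\lesssim\sigma\sqrt{\mathcal E}. \tag{11}$$

*Step 4: The weights are nearly constant on channels.* The operators $A$, $X$, and $P$ commute with translations. Hence the numbers

$$m_c=\|X^\gamma P\psi_k\|^2,\qquad \bar b_c=m_c^{-1}\langle AX^\gamma P\psi_k,X^\gamma P\psi_k\rangle$$

depend only on the channel $c$ that contains $k$. (Set $\bar b_c=0$ if $m_c=0$.) With $y_k=X^\alpha P\psi_k$, (7) gives

$$m_c(\bar b_c-b_k)=\mathrm{Re}\langle F\psi_k,y_k\rangle=\tfrac12\langle Hy_k,y_k\rangle+\mathrm{Re}\langle(I-P)\psi_k,F^*y_k\rangle .$$

The synthesis operator of $(y_k)$ has norm $O(1)$. By (6), (10), and the Cauchy–Schwarz inequality,

$$\sum_c\sum_{k\in c\cap\mathcal K}m_c|\bar b_c-b_k|\lesssim\sigma\sqrt{\mathcal E}. \tag{12}$$

*Step 5: Only $O(r)$ channels matter.* Let $P_0$ be the spectral projection of $A$ for $[0.45,0.55]$. Its rank is $N\asymp\Omega$. For a small constant $\eta$, chosen below, we may assume that $\mathcal E\le\eta N$; otherwise, (5) finishes the proof.

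Call a channel *good* if it has at least $\eta N/r$ elements and they satisfy $\|P_0\psi_k\|^2\ge\eta$. Since $\|P_0\Psi\|_2^2\le KN$, there are at most $Kr/\eta^2$ good channels. Let $\mathcal G$ consist of the indices in $\mathcal K$ that lie in good channels. Then

$$\sum_{k\notin\mathcal G}\|P_0\psi_k\|^2\lesssim\eta N. \tag{13}$$

Indeed, the indices outside $\mathcal K$ contribute $O(\mathcal E)$ by (7). The coarse functions and the small channels have at most $3\eta N$ elements in total for large $n$. The remaining indices contribute at most $\eta|\mathcal K|$. Now fix $\eta$ so that the sum in (13) is at most $N/16$.

An interval of length $2h$ contains $O(h\Omega+1)$ of the eigenvalues $a_l\in[0.45,0.55]$. Take $h=c_1/r$ with a small constant $c_1$, and remove from $P_0$ all $e_l$ for which $a_l$ is within $h$ of $\bar b_c$ for some good $c$. For large $n$, the remaining projection $P_1$ has rank at least $N/2$.

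Let $Z_1$ be $P_1Z$ restricted to $\ell^2(\mathcal G)$, and let $\bar\Lambda$ be the diagonal matrix with entries $\bar b_c$ on that space. Good channels have $m_c\gtrsim1$, so (11) and (12) give

$$\|AZ_1-Z_1\bar\Lambda\|_1\lesssim\sigma\sqrt{\mathcal E}.$$

We use a theorem of Bhatia, Davis, and McIntosh [2]: if the spectra of Hermitian matrices $A_1,A_2$ are at distance at least $h$, then $\|T\|_1\le C h^{-1}\|A_1T-TA_2\|_1$ for every $T$, with an absolute constant $C$. It yields

$$\|Z_1\|_1\lesssim r\sigma\sqrt{\mathcal E}. \tag{14}$$

On the other hand, $\|u+v\|^2\ge4\,\mathrm{Re}\langle u,v\rangle$ implies

$$\|Z_1\|_2^2\ge4\,\mathrm{Re}\sum_{k\in\mathcal G}\langle P_1\psi_k,P_1\tilde\psi_k\rangle .$$

The sum over all $k$ equals $\mathrm{tr}\,P_1\ge N/2$. By (13) and $\|P_1\tilde\Psi\|_2^2\le N$, the omitted terms have total modulus at most $N/4$. Thus $\|Z_1\|_2^2\ge N$. Since $\|Z_1\|\lesssim1$, it follows that $\|Z_1\|_1\gtrsim\Omega$. Together with (14), this gives

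$$\Omega/r\lesssim\delta\sqrt{\Omega\mathcal E}+\mathcal E .$$

Hence $\mathcal E/\Omega\gtrsim1/(r+\delta^2r^2)$, and (5) proves the first assertion.

*Step 6: Unrestricted condition number for $\nu=0$.* The case $\kappa\le2$ is settled, and Step 1 did not involve $K$. It remains to prove $\mathcal E\gtrsim\Omega/r^2$, assuming $\mathcal E\le\Omega$, with a constant that depends only on $\alpha$. We triangularize $B$, as Kahan does for nearly Hermitian matrices [11].

List the channels by increasing level. Let $M_c$ be spanned by the coarse functions and the first $c$ channels, and let $\Pi_c$ project onto $M_c\ominus M_{c-1}$. Let $\Pi_0$ project onto $M_0$. Every $M_c$ is invariant under $B$, so $B$ is block triangular.

The space $M_c$ is the orthogonal complement of the later dual channels. Thus, if $c$ has level $j$, both $M_c$ and $M_{c-1}$ are invariant under translation by $2^{-j}$. The functions $\Pi_c\psi_k$, $k\in c$, are therefore a basis of translates that diagonalizes $\Pi_cB\Pi_c$. Their discrete Fourier transform in $k$, after normalization, is an orthonormal basis whose elements have spectra in distinct residue classes modulo $2^j$. In this basis, $\Pi_cA\Pi_c$ is diagonal, and every diagonal entry of $\Pi_cB\Pi_c$ equals the mean $b'_c$ of the $b_k$, $k\in c$.

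Set $B'=\Pi_0A\Pi_0+\sum_{c\ge1}b'_c\Pi_c$. Comparing blocks and using that $A$ is Hermitian, we get

$$\|A-B'\|_2^2\le2\|A-B\|_2^2\le2\mathcal E .$$

Call a channel *large* if it has at least $N/(16r)$ elements. For large $n$, the other channels and the coarse space have total dimension at most $N/4$. Since $\|I-B'\|_2^2\lesssim\Omega$, only $O(r)$ large channels have $b'_c\in[0.4,0.6]$. Construct $P_1$ as in Step 5, avoiding these values by $h=c_1/r\le0.05$. Then

$$2\mathcal E\ge\sum_{c\ \mathrm{large}}\|P_1(A-b'_c)\Pi_c\|_2^2\ge h^2(N/2-N/4)\gtrsim\Omega/r^2 . \qquad\blacksquare$$

## III. A Family of Biorthogonal Multiwavelets With Paired Bands

This section proves Theorem 2. We first design the basis for ideal frequency bands and then realize it with finite filters. Constants in $O(\cdot)$ depend only on $\alpha$ and $\nu$.

For $r\le m<2r$ and $|\theta|\le\pi$, put

$$\xi_m(\theta)=\begin{cases}m+|\theta|/\pi,& m\text{ even},\\ m+1-|\theta|/\pi,& m\text{ odd},\end{cases}\qquad \Xi=\mathrm{diag}(\xi_m).$$

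The numbers $\pi\xi_m(\theta)$ are the moduli of the frequencies in the octave $[r\pi,2r\pi]$ that are aliased to $\theta$ modulo $2\pi$.

Fix an odd $\ell\ge3$. Cut the indices into runs of length $2\ell$, and pair $m$ with $m+\ell$ within each run. Fewer than $2\ell$ indices remain single. The inner edges of two paired bands are $y_-=m+1$ and $y_+=m+\ell$. Because $\ell$ is odd,

$$\xi_m=y_--v,\qquad \xi_{m+\ell}=y_++v$$

with the same $v=v(\theta)\in[0,1]$. Let $S(\theta)$ be block diagonal, with entry $1$ for a single index and the following block for a pair:

$$\begin{bmatrix}\sqrt{1+s}&t\sqrt s\\ t^{-1}\sqrt s&\sqrt{1+s}\end{bmatrix},\qquad s=\frac{v}{\ell-1},\quad t=\Big(\frac{\xi_{m+\ell}}{\xi_m}\Big)^{g}.$$

Here $g$ is either $\gamma$ or $0$. Each block has determinant one, and

$$\|S\|=\|S^{-1}\|\le1+2^{g+1}(\ell-1)^{-1/2}. \tag{15}$$

Given any numbers $b_\pm$, let $L$ be the affine function with $L(y_\pm)=b_\pm$. Direct multiplication shows that, on the pair,

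$$S\begin{bmatrix}b_-&0\\0&b_+\end{bmatrix}S^{-1}=\begin{bmatrix}L(\xi_m)&t\mu\\-t^{-1}\mu&L(\xi_{m+\ell})\end{bmatrix},\qquad \mu=L'\sqrt{v(\ell-1+v)}. \tag{16}$$

This is the straight-line response described in Section I.

Put $\rho=\ell/r^2$ if $g=\gamma$, and $\rho=\ell^{3/2}/r^2$ if $g=0$. We use pairing only when $\rho\le1/r$. In the *unpaired design*, all indices are single, $S=I$, and $\rho=1/r$.

*Lemma 1:* For each $\lambda>0$, there are numbers $0\le b_m\le\min\{1,(2r\lambda)^\beta\}$, independent of $\theta$ and all equal to one if $\lambda r\ge1$, such that $B=S\,\mathrm{diag}(b_m)S^{-1}$ and $X=\lambda\Xi$ satisfy

$$\|X^\nu BX^{-\alpha}\|\le1,\qquad \|X^\nu(I-B)\|_2^2\le\sum_m\varphi(\lambda\xi_m)+O(r\rho)$$

for every $\theta$.

*Proof:* The case $\lambda r\ge1$ is immediate. Otherwise, put $a(\xi)=\min\{1,(\lambda\xi)^\beta\}$ and $a_0=(\lambda r)^\beta$. On $[r,2r]$, the function $a$ has Lipschitz constant $O(a_0/r)$, and $a''=O(a_0/r^2)$ below the kink at $1/\lambda$.

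For a single index, take $b_m=a(m)$. For a pair with $\lambda m\ge1$, take $b_\pm=1$. The first inequality holds on these blocks.

For any other pair, start with $b_\pm=a(y_\pm)$. Let $\rho'=\rho$ if $\lambda(m+\ell+1)\le1$. For the remaining $O(\ell)$ pairs, which straddle the kink, let $\rho'=1/r$. At $\xi_m$ and $\xi_{m+\ell}$, we have $L-a=O(a_0\rho')$. In the first case, this follows from the interpolation error formula, since $v(\ell-1+v)\le\ell$. In the second, it follows from the Lipschitz bound. Also, $\mu=O(a_0\sqrt\ell/r)$.

By (16), the block of $X^\nu BX^{-\alpha}$ is within $O(\rho')$ of

$$\begin{bmatrix}u_1&z\\-z&u_2\end{bmatrix},\qquad u_1,u_2\in[2^{-\beta},1],\quad z=\mu(\lambda^2\xi_m\xi_{m+\ell})^{-\beta/2}=O(\sqrt\ell/r).$$

Indeed, the off-diagonal entries are exactly $\pm z$ if $g=\gamma$, and they are $\pm z(1+O(\ell/r))$ if $g=0$. With $\bar u=(u_1+u_2)/2$, the norm of this matrix is at most

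$$\sqrt{\bar u^2+z^2}+\tfrac12|u_1-u_2|\le\max(u_1,u_2)+\frac{z^2}{2\bar u}\le1+O(\rho).$$

Dividing both $b_\pm$ by $1+C_0\rho'$, for a large constant $C_0$, gives the first inequality.

The diagonal entries of $B$ now differ from $a(\xi_m)$ by $O(\rho)$, except at single and straddling indices, where the difference is $O(1/r)$. There are $O(r^2\rho)$ such indices. Each of the at most $r$ nonzero off-diagonal entries has square $O(\rho)$. Since $\|X\|\le2$, the second inequality follows. $\blacksquare$

Now let $\chi$ be the orthonormal Daubechies wavelet with $q$ vanishing moments. Its smoothness tends to infinity with $q$ [5]. For $j\ge0$, put $n_j=r2^j$, and let $\mathcal W_j$ be spanned by the periodizations of $\sqrt{n_j}\chi(n_jt-k)$. The orthogonal complement of $\mathcal W=\bigoplus_j\mathcal W_j$ is spanned by $r$ periodized scaling functions. Let $\Pi$ project onto $\mathcal W$.

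Let $\omega$ be the $2\pi$-periodic function equal to $2\pi-|\zeta|$ on $[-\pi,\pi]$. Note that $\omega(\zeta)=|\zeta|$ on the band $\pi\le|\zeta|\le2\pi$. Define $D_0$ on $\mathcal W_j$ by letting it act on the coefficients as the circulant with symbol $n_j\omega$.

*Lemma 2:* As $q\to\infty$, uniformly for $0\le s\le\bar\alpha$,

$$\|D^sf\|\le(1+o(1))\|D_0^sf\|\quad(f\in\mathcal W),\qquad \|D_0^s\Pi f\|\le(1+o(1))\|D^sf\|\quad(f\in L^2).$$

*Proof:* With $u=\cos^2(\zeta/2)$, the Daubechies lowpass filter satisfies

$$|m_0(\zeta)|^2=\sum_{k=q}^{2q-1}\binom{2q-1}{k}u^k(1-u)^{2q-1-k}.$$

For $u\le1/2$, this is at most $(4u(1-u))^{q-1}$. Thus $|m_0|\le h^{q-1}$, where $h(\zeta)=1$ if $\cos\zeta\ge0$ and $h(\zeta)=|\sin\zeta|$ otherwise. It follows that

$$|\hat\chi|\le G^{q-1},\qquad G(\zeta)=h(\zeta/2+\pi)\prod_{j\ge2}h(2^{-j}\zeta).$$

The function $G$ is continuous, at most one, strictly less than one off the band, and at most $|\zeta|/2$ near zero.

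For decay, we use the standard two-step estimate [5, Sec. 7.1]. The ratio $h(\zeta)/|\cos(\zeta/2)|$ is at most $2$. It is at most $\sqrt3$ when $\cos\zeta\ge-1/2$, and this condition holds for at least one of $\zeta$ and $2\zeta$. Viète's product formula then gives $G(\zeta)=O(|\zeta|^{-1+\frac12\log_2(2\sqrt3)})=O(|\zeta|^{-1/10})$.

Put $\tau(\zeta)=\hat\chi(\zeta)[(|\zeta|/\omega(\zeta))^s-1]$ and $\tau(0)=0$. The bracket vanishes on the band, so the preceding bounds imply

$$|\tau(\zeta)|\le o(1)\min(\zeta^2,\zeta^{-2})$$

uniformly for $|s|\le\bar\alpha$. Let $f\in\mathcal W$ be a finite wavelet sum, and let $\hat c_j$ be the unitary discrete Fourier transform of its level-$j$ coefficients. The $l$th Fourier coefficient of $D^sD_0^{-s}f-f$ is $\sum_j\tau(2\pi l/n_j)\hat c_j(l)$. By the Cauchy–Schwarz inequality,

$$\|D^sD_0^{-s}f-f\|^2\le\sup_\zeta\sum_j|\tau(2^{-j}\zeta)|\cdot\sup_\zeta\sum_k|\tau(\zeta+2\pi k)|\cdot\|f\|^2=o(1)\|f\|^2 .$$

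By density, positive $s$ gives the first assertion. Negative $s$ gives the second after taking adjoints. $\blacksquare$

As with balanced multiwavelets [12], regard the functions $\chi_a(t)=\sqrt r\chi(rt-a)$, $0\le a<r$, as an orthonormal multiwavelet. A discrete Fourier transform in the translation index turns $D_0|_{\mathcal W_j}$ into the direct sum of $r\times r$ matrices $2^j\pi M(\theta)$, where $\theta$ runs over the multiples of $2\pi2^{-j}$ modulo $2\pi$.

The function $M$ is continuous, $2\pi$-periodic, independent of $q$, and satisfies $M(-\theta)=\overline{M(\theta)}$. For $0\le\theta\le\pi$, it has eigenvalues $\xi_m(\theta)$ and continuous orthonormal eigenvectors

$$r^{-1/2}\big(e^{ia\zeta_m/r}\big)_{a=0}^{r-1},\qquad \zeta_m=(-1)^m\pi\xi_m(\theta). \tag{17}$$

To see this, apply the circulant to the sequences $(e^{ik\zeta_m/r})_k$. The $\zeta_m$ are congruent to $\theta$ modulo $2\pi$ and are distinct modulo $2\pi r$.

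Call a matrix function *finite* if its entries are Laurent polynomials in $e^{i\theta}$ with real coefficients. Approximate diagonalization by finite paraunitary filters is familiar [13]. We prove the version that we need by the loop-group argument of [17, Sec. 3.5].

*Lemma 3:* There are finite matrices $\Gamma$ and $\tilde S$ of determinant one, with $\Gamma$ unitary, for which $\Gamma^*M\Gamma-\Xi$ and $\tilde S-S$ are uniformly as small as desired.

*Proof:* Every $2\times2$ block of $S$ has determinant one and a nonvanishing diagonal. Gaussian elimination, together with the lifting factorization of a diagonal matrix [6], writes it as a product of unit triangular matrices with continuous, real, even entries. Approximating these entries by cosine polynomials gives $\tilde S$.

For $\Gamma$, start on $[0,\pi]$ with the eigenvectors (17). The matrices $M(0)$ and $M(\pi)$ are real, so each also has a diagonalizer in $SO(r)$. At an endpoint, the two diagonalizers differ by a unitary matrix that commutes with $\Xi$. Such matrices form a connected group. Traversing a path in this group on a short interval near each endpoint, we arrange that the endpoint values lie in $SO(r)$, at an arbitrarily small cost in $\Gamma^*M\Gamma-\Xi$. Divide the first column by the determinant, and extend by $\Gamma(-\theta)=\overline{\Gamma(\theta)}$.

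It remains to show that finite loops are dense in the group $\mathcal L$ of continuous $SU(r)$-valued loops with this symmetry. The group is connected, because $SO(r)$ is connected and $SU(r)$ is simply connected. For matrix units $E_{ab}$ with $a\ne b$, the element $e^{ik\theta}E_{ab}-e^{-ik\theta}E_{ba}$ generates a one-parameter group of finite loops. The commutators of these elements include $2i\sin(k\theta)(E_{aa}-E_{bb})$. By Fejér's theorem, the elements and their commutators span a dense real subspace of the Lie algebra of $\mathcal L$.

By the Lie product and commutator formulas, the closure of the finite loops contains all exponentials. It is thus an open subgroup of the connected group $\mathcal L$, and so it equals $\mathcal L$. $\blacksquare$

*Proof of Theorem 2:* Take $g=\gamma$ for the first assertion and $g=0$ for the second. If $\delta>0$, let $\ell$ be the least odd integer with $\ell-1\ge(2^{g+4}/\delta)^2$. If $\delta=0$, or if the resulting $\rho$ exceeds $1/r$, use the unpaired design with $\tilde S=I$. Then $\rho=O(1/(r+\delta^2r^2))$ for the first assertion, and $\rho=O(1/(r+\delta^3r^2))$ for the second.

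Write $T(\theta)=\Gamma(\theta)\tilde S(\theta)=\sum_kT[k]e^{-ik\theta}$, and define

$$\psi^m(t)=\sum_{a,k}T_{am}[k]\,\chi_a(t-k),\qquad r\le m<2r .$$

Keep the scaling functions unchanged. The dual wavelets are obtained in the same way from $(T^*)^{-1}$, which is finite because $\det T=1$. All these functions are compactly supported and as smooth as $\chi$.

The unpaired basis is orthonormal. In the paired design, the condition number is at most $\sup_\theta\|\tilde S\|^4$. By (15), $\|S\|^4\le(1+\delta/8)^4<1+\delta$. Hence the condition number is at most $\kappa$ when $\tilde S$ is close to $S$.

Given $\Omega$, assign weight one to the scaling functions. Assign weight $1-b_m$ to channel $m$ of level $j$, where $b_m$ comes from Lemma 1 with $\lambda_j=2^j\pi/\Omega$. In the coordinates given by $\Gamma(\theta)$, the operators $I-W$ and $D_0/\Omega$ act on level $j$ as

$$\tilde S\,\mathrm{diag}(b_m)\tilde S^{-1}\qquad\text{and}\qquad\lambda_j\Gamma^*M\Gamma .$$

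We have $\lambda_j^{-\beta}b_m\le(2r)^\beta$, and $W$ vanishes on the levels with $\lambda_jr\ge1$. Thus, for fixed $r$, the errors that Lemma 3 introduces into the two bounds of Lemma 1 can be made small uniformly in $j$, $\theta$, $\Omega$, and $0\le\nu<\alpha\le\bar\alpha$. Choose $\Gamma$, $\tilde S$, and $q$ so that these errors and those of Lemma 2 are below $r^{-2}\le\rho$. The basis does not depend on $n$. When $g=0$, it depends on $(\alpha,\nu)$ only through $\bar\alpha$.

Lemmas 1 and 2 now give

$$\|D^\nu(I-W)D^{-\alpha}\|\le(1+O(\rho))\,\Omega^{-\beta},$$

$$\|D^\nu W\|_2^2\le C_\Psi+(1+O(\rho))\,\Omega^{2\nu}\sum_{j:\lambda_jr<1}\sum_{\theta,m}\big[\varphi(\lambda_j\xi_m(\theta))+O(\rho)\big],$$

where the constant $C_\Psi$ comes from the scaling functions. The sum has $O(\Omega)$ terms. The eigenvalues $2^j\pi\xi_m(\theta)$ of $D_0|_{\mathcal W_j}$ are the numbers $2\pi|l|$ with $n_j/2<|l|<n_j$, together with at most two endpoint values. The terms $\varphi$ therefore sum to $J\Omega(1+o(1))$.

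Take $\Omega$ to be a minimizer in (2). Then (1) gives

$$R_n(W)\le(1+O(\rho)+o(1))R_n^*,$$

which proves both assertions. $\blacksquare$

## References

[1] S. Akkarakaran and P. P. Vaidyanathan, "Role of principal component filter banks in noise reduction," *Proc. SPIE*, vol. 3813, 1999.

[2] R. Bhatia, C. Davis, and A. McIntosh, "Perturbation of spectral subspaces and solution of linear operator equations," *Linear Algebra Appl.*, vol. 52/53, pp. 45–67, 1983.

[3] T. T. Cai, "On adaptive wavelet estimation of a derivative and other related linear inverse problems," *J. Statist. Plann. Inference*, vol. 108, pp. 329–349, 2002.

[4] T. T. Cai and H. H. Zhou, "A data-driven block thresholding approach to wavelet estimation," *Ann. Statist.*, vol. 37, pp. 569–595, 2009.

[5] I. Daubechies, *Ten Lectures on Wavelets*. Philadelphia, PA: SIAM, 1992.

[6] I. Daubechies and W. Sweldens, "Factoring wavelet transforms into lifting steps," *J. Fourier Anal. Appl.*, vol. 4, pp. 247–269, 1998.

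[7] D. L. Donoho and I. M. Johnstone, "Minimax estimation via wavelet shrinkage," *Ann. Statist.*, vol. 26, pp. 879–921, 1998.

[8] S. Efromovich, *Nonparametric Curve Estimation: Methods, Theory and Applications*. New York: Springer, 1999.

[9] S. Efromovich, J. Lakey, M. C. Pereyra, and N. Tymes, Jr., "Data-driven and optimal denoising of a signal and recovery of its derivative using multiwavelets," *IEEE Trans. Signal Processing*, vol. 52, pp. 628–635, 2004.

[10] S. Efromovich and M. Pinsker, "A learning algorithm for nonparametric filtering," *Automat. Remote Contr.*, no. 11, pp. 1434–1440, 1984.

[11] W. Kahan, "Spectra of nearly Hermitian matrices," *Proc. Amer. Math. Soc.*, vol. 48, pp. 11–17, 1975.

[12] J. Lebrun and M. Vetterli, "Balanced multiwavelets: Theory and design," *IEEE Trans. Signal Processing*, vol. 46, pp. 1119–1125, 1998.

[13] J. G. McWhirter, P. D. Baxter, T. Cooper, S. Redif, and J. Foster, "An EVD algorithm for para-Hermitian polynomial matrices," *IEEE Trans. Signal Processing*, vol. 55, pp. 2158–2169, 2007.

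[14] S.-M. Phoong and Y.-P. Lin, "MINLAB: Minimum noise structure for ladder-based biorthogonal filter banks," *IEEE Trans. Signal Processing*, vol. 48, no. 2, 2000.

[15] S.-M. Phoong and Y.-P. Lin, "Optimal biorthogonal transform for colored noise suppression with subband Wiener filtering," *IEEE Signal Processing Lett.*, vol. 9, no. 5, 2002.

[16] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Probl. Inform. Transm.*, vol. 16, pp. 120–133, 1980.

[17] A. Pressley and G. Segal, *Loop Groups*. Oxford, U.K.: Oxford Univ. Press, 1986.
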